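\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Convergence Proof for Covariance-Adaptive\\ Sequential Black-box Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariance-adaptive sequential black-box optimization (CASBO) was introduced by Lyu, Tan, Ong and Tsang to steer diffusion models using score queries alone. Their main theorem gives an $O(d^2K^4/\sqrt T)$ rate for a sum of $K$ convex Lipschitz functions along a trajectory. We give a short, self-contained proof of this bound on the expected error, for the same algorithm, parameters and explicit constants. The proof treats each iteration as one preconditioned stochastic gradient step on a function of the mean only, and it never differentiates in the covariance. It also closes a gap in the original telescoping argument and reduces two of the constants.
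\end{abstract}

\section{Introduction}

A diffusion model generates a sample in $K$ steps, each driven by a Gaussian vector in $\R^d$. Tuning the means and covariances of these vectors can steer the model toward a target that is known only through its scores. \citet{lyu2024} formulated this task as sequential black-box optimization and proposed the CASBO algorithm for it. Their Theorem~4.4 states that CASBO, with full covariance matrices, converges at rate $O(d^2K^4/\sqrt T)$ on convex Lipschitz objectives.

Their proof, the only one we know of, regards the Gaussian relaxation as a function of both the mean and the covariance. It therefore needs joint convexity in the mean and the square root of the covariance, a formula for the covariance gradient, a matrix chain rule and a trace estimate. In all, it uses five lemmas and a long block-by-block calculation. Its telescoping step also identifies two consecutive iterates, which leaves a positive term unaccounted for (Appendix~\ref{app:original}).

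In this paper, we hold the covariance fixed within each iteration and use only two matrix inequalities about its evolution. We make three contributions.
\begin{itemize}
\item We remove all calculus in the covariance. The iterate and the optimum are compared under the \emph{same} Gaussian smoothing, as in \citet{nesterov2017}. One Lipschitz estimate then controls both the bias and the variance.
\item We obtain the theorem by summing a single one-step inequality. The weight decay in CASBO contributes a negative multiple of the squared norm of the mean. This term absorbs everything else that depends on the size of the iterate, including the term missed in the original proof.
\item The same calculation gives smaller constants. The $d^2K^4$ part of the leading term is divided by the batch size, and the smoothing error scales with $\sqrt d$ instead of $d$.
\end{itemize}
Appendix~\ref{app:background} discusses earlier work and the origin of each ingredient.

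\section{Notation and Symbols}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_A^2=\langle x,Ax\rangle$, and $\preceq$ for the positive semi-definite order. A vector $x\in\R^{Kd}$ has blocks $x_1,\dots,x_K\in\R^d$. The projection $\Pi_i$ keeps the first $i$ blocks and sets the others to zero. At iteration $t$, block $k$ has mean $\mu_k^t$ and covariance $\Sigma_k^t$. We stack these as
\[
\mu_t=(\mu_1^t,\dots,\mu_K^t),\qquad \Sigma_t=\operatorname{diag}(\Sigma_1^t,\dots,\Sigma_K^t).
\]
The letter $z$ denotes a standard Gaussian vector in $\R^{Kd}$ that is independent of the past. The symbol $\E_t$ denotes expectation conditional on everything before the samples of iteration $t$ are drawn.

\section{Approach}

\subsection{The CASBO Framework}

The objective is $F=\sum_{i=1}^K f_i$, where $f_i:\R^{Kd}\to\R$ depends only on the first $i$ blocks. Iteration $t$ of CASBO \citep[Algorithm~2]{lyu2024} draws independent copies $z^1,\dots,z^N$ of $z$. With
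\[
\Delta_i(z)=f_i(\mu_t+\Sigma_t^{1/2}z)-f_i(\mu_t),\qquad
\hat g_{ik}^t=\frac1N\sum_{j=1}^N(\Sigma_k^t)^{-1/2}z_k^j\,\Delta_i(z^j),
\]
it updates each block by
\begin{align}
\mu_k^{t+1}&=\mu_k^t-\beta_t\Sigma_k^t\Big(\gamma_t\mu_k^t+\sum_{i=k}^K\hat g_{ik}^t\Big),\label{eq:mean}\\
(\Sigma_k^{t+1})^{-1}&=\omega_t(\Sigma_k^t)^{-1}+\alpha_t(\Sigma_k^t)^{-1/2}H_k^t(\Sigma_k^t)^{-1/2}.\label{eq:cov}
\end{align}
For constants $\alpha,\beta,\nu>0$, the parameters are
\begin{equation}\label{eq:schedule}
\beta_t=t\beta,\qquad \alpha_t=\alpha\sqrt{t+1},\qquad \gamma_t=\frac{\alpha\nu}{\beta\sqrt{t+1}},\qquad \omega_t=1.
\end{equation}
The symmetric matrix $H_k^t$ is required to satisfy
\begin{equation}\label{eq:constraint}
\nu\Sigma_k^t\;\preceq\;H_k^t\;\preceq\;
\frac1{\alpha_t}\Big(\frac{\beta_{t+1}}{\beta_t}-\omega_t\Big)I+\frac{\beta_{t+1}\gamma_t}{\alpha_t}\Sigma_k^t
\;=\;\frac1{t\alpha_t}I+\nu\Sigma_k^t .
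\end{equation}

CASBO starts from $\mu_1=0$ and $\Sigma_1=\tau I$. It looks for $H_k^t$ in the form $c_1W+c_2I$, where $c_1,c_2>0$ and $W\succeq0$ is a score-weighted average of the matrices $z_k^j(z_k^j)^\top$. Our analysis allows any deterministic starting mean. It also allows any $H_k^t$ that satisfies \eqref{eq:constraint} and is chosen from the information available at the end of iteration $t$.

\subsection{Stacked Update Rule}

Define
\[
A_t=(\beta_t\Sigma_t)^{-1},\qquad
g(z)=\Sigma_t^{-1/2}\sum_{i=1}^K\Delta_i(z)\,\Pi_iz,\qquad
g_t=\frac1N\sum_{j=1}^Ng(z^j).
\]
The $k$-th block of $g_t$ is $\sum_{i\ge k}\hat g_{ik}^t$. Hence the $K$ updates \eqref{eq:mean} form the single step
\begin{equation}\label{eq:step}
\mu_{t+1}=\mu_t-A_t^{-1}(g_t+\gamma_t\mu_t).
\end{equation}
We read this as a stochastic gradient step, with metric $A_t$ and weight decay $\gamma_t$, on the function
\[
J_t(x)=\E_t\,F(x+\Sigma_t^{1/2}z).
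\]

\section{Convergence Analysis}

We need only the following assumptions, all of which are made by \citet{lyu2024}. The point $u\in\R^{Kd}$ plays the role of their optimum $\bar\mu_K^*$, although its optimality is never used.

\begin{assumption}\label{as:convex}
Each $f_i$ is convex.
\end{assumption}

\begin{assumption}\label{as:lip}
Each $f_i$ is $L_i$-Lipschitz, so that $|f_i(x)-f_i(y)|\le L_i\|\Pi_i(x-y)\|$.
\end{assumption}

\begin{assumption}\label{as:init}
The matrix $\Sigma_1$ is positive definite, $\|\mu_1-u\|_{\Sigma_1^{-1}}^2\le R$, and $\|u\|^2\le B$.
\end{assumption}

Three sums of the Lipschitz constants will appear:
\[
L=\sum_{i=1}^KL_i,\qquad D=\sum_{i=1}^KL_i\sqrt{id},\qquad V=K\sum_{i=1}^KL_i^2\,id\,(id+2).
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:convex}--\ref{as:init} hold, use the parameters \eqref{eq:schedule}, and let $\|\Sigma_k^1\|^{-1}\ge\frac53\alpha\nu$ for every $k$. Then \eqref{eq:constraint} has a solution at every iteration. However these solutions are chosen, for all $T,N\ge1$,
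\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T\E F(\mu_t)-F(u)\le
\frac{\|\mu_1-u\|_{\Sigma_1^{-1}}^2}{2\beta T}
+\frac{2\sqrt{T+1}\,C_1}{T}+\frac{4(T+1)^{1/4}C_2}{T}+\frac{\sqrt{T+2}\,C_3}{T},
\end{equation}
where
\[
C_1=\frac{3\beta K\sum_{i}L_i^2(id+1)^2}{2\alpha\nu},\qquad
C_2=\frac{\sqrt3\sum_i id\,L_i}{\sqrt{\alpha\nu}},\qquad
C_3=\frac{\alpha\nu B}{\beta}.
\]
For fixed $\alpha,\beta,\nu,R,B$ and $\max_iL_i$, the bound is $O(d^2K^4/\sqrt T)$. Moreover, $C_1$ and $C_2$ can be replaced by
\[
C_1'=\frac{3\beta}{4\alpha\nu}\Big(\frac VN+5L^2\Big)\le C_1,\qquad
C_2'=\sqrt{\frac{3}{2\alpha\nu}}\;D\le\frac{C_2}{\sqrt{2d}}.
\]
\end{theorem}

The proof is in Appendices~\ref{app:lemmas} and~\ref{app:proof}. The four terms in \eqref{eq:main} come from the starting point, the stochastic gradient, the smoothing and the weight decay, in that order.

\medskip
\noindent\textbf{Remark:} Inequality \eqref{eq:main} is Theorem~4.4 of \citet{lyu2024}. The expectation sign is absent from their statement, but their proof takes expectations, and the bound is false for individual sample paths (Appendix~\ref{app:original}).

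\section{Conclusion and Future Work}

The convergence theorem for CASBO follows, with its stated constants, from Gaussian smoothing in the mean and one telescoping inequality. The argument uses only that the covariance shrinks and that the metric grows slowly. It therefore gives the same bound for every admissible covariance update, and it does not show that the score-weighted update is better than an isotropic one. Proving such an advantage on ill-conditioned problems is a natural next question.

\appendix
\section*{Appendix}

\section{Technical Lemmas}\label{app:lemmas}

We work under the hypotheses of Theorem~\ref{thm:main} and set
\[
\sigma_t^2=\frac{3}{2\alpha\nu\,t\sqrt{t+1}},\qquad
\rho_t=\beta_t\sigma_t^2=\frac{3\beta}{2\alpha\nu\sqrt{t+1}}.
\]

\begin{lemma}\label{lem:metric}
For all $t\ge1$, we have $A_{t+1}\preceq A_t+\gamma_tI$ and $\Sigma_t\preceq\sigma_t^2I$. In particular, $A_t^{-1}\preceq\rho_tI$.
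\end{lemma}

\begin{proof}
Substituting \eqref{eq:constraint} into \eqref{eq:cov} gives
\[
\Sigma_t^{-1}+\alpha\nu\sqrt{t+1}\,I\;\preceq\;\Sigma_{t+1}^{-1}\;\preceq\;\tfrac{t+1}{t}\,\Sigma_t^{-1}+\alpha\nu\sqrt{t+1}\,I.
\]
The upper bound, divided by $(t+1)\beta$, is the first claim. The second claim holds at $t=1$ because $\frac53\ge\frac23\sqrt2$. If it holds at $t$, then the lower bound and $t+\frac32\ge\sqrt{(t+1)(t+2)}$ give
\[
\Sigma_{t+1}^{-1}\succeq\tfrac23\alpha\nu\sqrt{t+1}\,\big(t+\tfrac32\big)I\succeq\sigma_{t+1}^{-2}I.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:oracle}
The conditional mean $p_t=\E_tg_t$ satisfies
\[
\text{(a) }\|p_t\|\le L,\qquad
\text{(b) }\langle p_t,\mu_t-u\rangle\ge F(\mu_t)-F(u)-\sigma_tD,\qquad
\text{(c) }\E_t\|g_t-p_t\|_{A_t^{-1}}^2\le\frac{\rho_tV}{N}.
\]
\end{lemma}

\begin{proof}
Each $f_i$ grows at most linearly, so we may differentiate the Gaussian density under the integral. Since $\E z=0$, this gives
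\[
\nabla J_t(\mu_t)=\Sigma_t^{-1/2}\sum_i\E_t[\Delta_i(z)\,z]=\Sigma_t^{-1/2}\sum_i\E_t[\Delta_i(z)\,\Pi_iz]=p_t.
\]
The middle equality holds because $\Sigma_t$ is block diagonal, so $\Delta_i(z)$ is independent of the centered vector $z-\Pi_iz$. As an average of translates of $F$, the function $J_t$ is convex and $L$-Lipschitz. This proves (a).

By Lemma~\ref{lem:metric}, for every $x$,
\begin{equation}\label{eq:lip}
|f_i(x+\Sigma_t^{1/2}z)-f_i(x)|\le\sigma_tL_i\|\Pi_iz\|.
\end{equation}
Since $\E\|\Pi_iz\|\le\sqrt{id}$, we get $J_t(u)\le F(u)+\sigma_tD$. Jensen's inequality gives $J_t(\mu_t)\ge F(\mu_t)$. Now (b) follows from the convexity inequality $\langle p_t,\mu_t-u\rangle\ge J_t(\mu_t)-J_t(u)$.

Finally, \eqref{eq:lip} gives $\|g(z)\|_{A_t^{-1}}\le\sqrt{\rho_t}\sum_iL_i\|\Pi_iz\|^2$. By Cauchy--Schwarz and the chi-square moment $\E\|\Pi_iz\|^4=id(id+2)$, we have $\E_t\|g(z)\|_{A_t^{-1}}^2\le\rho_tV$. This bounds the variance of one sample, and averaging $N$ independent samples proves (c).
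\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\begin{proof}
The constraint \eqref{eq:constraint} is always satisfied by $H_k^t=\nu\Sigma_k^t$. To prove the bound, put $A_0=A_1$ and $\gamma_0=\gamma_1$, and define
\[
e_t=\mu_t-u,\qquad \Phi_t=\|e_t\|_{A_{t-1}}^2,\qquad \delta_t=\gamma_{t-1}-\gamma_t\ge0.
\]

\emph{One step.} Expand the square using \eqref{eq:step}, and split $g_t$ into its mean and its noise:
\[
\E_t\Phi_{t+1}=\|e_t\|_{A_t}^2-2\langle p_t+\gamma_t\mu_t,e_t\rangle
+\|p_t+\gamma_t\mu_t\|_{A_t^{-1}}^2+\E_t\|g_t-p_t\|_{A_t^{-1}}^2.
\]
Lemma~\ref{lem:metric} gives $\|e_t\|_{A_t}^2\le\Phi_t+\gamma_{t-1}\|e_t\|^2$ and $A_t^{-1}\preceq\rho_tI$. Together with Lemma~\ref{lem:oracle}(c) and the identity $2\langle\mu_t,e_t\rangle=\|e_t\|^2+\|\mu_t\|^2-\|u\|^2$, this yields
\begin{equation}\label{eq:expand}
\begin{split}
\E_t\Phi_{t+1}\le{}&\Phi_t-2\langle p_t,e_t\rangle+\gamma_t\|u\|^2+\rho_tV/N\\
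&+\Big[\delta_t\|\mu_t-u\|^2+\rho_t\|\gamma_t\mu_t+p_t\|^2-\gamma_t\|\mu_t\|^2\Big].
\end{split}
\end{equation}
Apply $\|v+w\|^2\le(1+\frac1c)\|v\|^2+(1+c)\|w\|^2$ to the first two terms in the bracket, with $c=2$ and $c=4$ respectively. The bracket is then at most
\[
3\delta_t\|u\|^2+5\rho_t\|p_t\|^2
+\Big(\frac32\,\frac{\delta_t}{\gamma_t}+\frac54\,\rho_t\gamma_t-1\Big)\gamma_t\|\mu_t\|^2.
\]
Here $\rho_t\gamma_t=\frac{3}{2(t+1)}$ and $\delta_1=0$, while $\delta_t/\gamma_t=\sqrt{1+1/t}-1\le\frac14$ for $t\ge2$. The factor in parentheses is thus $\frac{15}{16}-1<0$ for $t=1$, and at most $\frac38+\frac58-1=0$ for $t\ge2$. We drop that term and apply Lemma~\ref{lem:oracle}(a,b) to obtain
\begin{equation}\label{eq:onestep}
\E_t\Phi_{t+1}+2\big(F(\mu_t)-F(u)\big)\le\Phi_t+\rho_t\Big(\frac VN+5L^2\Big)+2\sigma_tD+(\gamma_t+3\delta_t)B.
\end{equation}

\emph{Summation.} Since $|F(\mu_t)-F(u)|\le L\sqrt{\rho_1\Phi_t}$, induction on \eqref{eq:onestep} shows that all its terms are integrable. Comparison with integrals gives
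\[
\sum_{t=1}^T\rho_t\le\frac{3\beta}{\alpha\nu}\sqrt{T+1},\qquad
\sum_{t=1}^T\sigma_t\le\sqrt{\frac{3}{2\alpha\nu}}\sum_{t=1}^Tt^{-3/4}\le4\sqrt{\frac{3}{2\alpha\nu}}\;T^{1/4}.
\]
Because $\sum_t\delta_t\le\gamma_1$, we also have
\[
\sum_{t=1}^T(\gamma_t+3\delta_t)\le4\gamma_1+\sum_{t=2}^T\gamma_t
\le\frac{\alpha\nu}{\beta}\Big(2\sqrt2+\int_2^{T+1}\frac{ds}{\sqrt s}\Big)=\frac{2\alpha\nu}{\beta}\sqrt{T+1}.
\]
Take expectations in \eqref{eq:onestep}, sum over $t\le T$, and use $\Phi_{T+1}\ge0$:
\[
\sum_{t=1}^T\big(\E F(\mu_t)-F(u)\big)\le
\frac{\|\mu_1-u\|_{\Sigma_1^{-1}}^2}{2\beta}+2\sqrt{T+1}\,C_1'+4T^{1/4}C_2'+\sqrt{T+1}\,C_3.
\]
We have $C_1'\le C_1$ because $L^2\le K\sum_iL_i^2$ and $n(n+2)+5\le2(n+1)^2$ for $n=id\ge1$. We have $C_2'\le C_2/\sqrt{2d}$ because $\sqrt{id}\le id/\sqrt d$. Dividing by $T$ completes the proof.
\end{proof}

\noindent\textbf{Remark:} Like the original proof, the argument above verifies the feasibility of \eqref{eq:constraint} over all symmetric matrices. Starting from $\Sigma_1=\tau I$, one can also keep the special form $H_k^t=c_1W+c_2I$ at every iteration, with $c_1,c_2>0$ chosen afresh each time. Suppose inductively that $\Sigma_k^t$ has condition number less than $3$, and take $c_2=\nu\|\Sigma_k^t\|$. By Lemma~\ref{lem:metric},
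\[
0\preceq c_2I-\nu\Sigma_k^t\prec\tfrac23\nu\sigma_t^2I=\frac1{t\alpha_t}I.
\]
So the lower constraint holds for all $c_1\ge0$. At $c_1=0$, the upper constraint is strict and $\Sigma_k^{t+1}$ is a scalar multiple of $\Sigma_k^t$. By continuity, all small $c_1>0$ satisfy the upper constraint and keep the condition number below $3$. Take the first such value among $1,\frac12,\frac14,\dots$.

\section{Related Background}\label{app:background}

\subsection{The Original Analysis of CASBO}\label{app:original}

From \citet{lyu2024} we retain the expansion of the squared distance, the identity for the weight decay term, the $t^{-3/2}$ decay of the covariance, and the fourth-moment estimate. All of these are proved again above. Their argument compares the distribution $\mathcal N(\mu_t,\Sigma_t)$ with the point mass at $u$, which brings in the covariance gradient. Lemma~\ref{lem:oracle}(b) compares it with $\mathcal N(u,\Sigma_t)$ instead.

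The two proofs also telescope differently. In our notation, theirs asserts
\begin{equation}\label{eq:slip}
\E\|e_{t+1}\|_{A_{t+1}}^2-\E\|e_{t+1}\|_{A_t}^2\le\gamma_t\,\E\|e_t\|^2 .
\end{equation}
The constraint on $H_k^t$ gives this inequality with $e_{t+1}$ in place of $e_t$ on the right. The next iteration cancels only $\gamma_{t+1}\E\|e_{t+1}\|^2$, so $\delta_{t+1}\E\|e_{t+1}\|^2$ is left over. This remainder is the source of the first term in the bracket of \eqref{eq:expand}. Separating the noise from the mean of $g_t$ leaves enough room to absorb it without increasing any constant.

For a counterexample to \eqref{eq:slip}, take $K=d=1$, $F(x)=|x|$, $\mu_1=u=0$ and $\Sigma_1=\tau$, and let $H_1^1$ equal its upper bound. Then
\[
A_2=A_1+\gamma_1,\qquad \mu_2=-\frac{\beta\tau}{N}\sum_{j=1}^Nz^j|z^j|.
\]
At $t=1$, the left side of \eqref{eq:slip} is positive and the right side is zero. In the same example $F(\mu_2)$ is an unbounded random variable, so the expectation in \eqref{eq:main} cannot be removed.

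\subsection{Black-box Optimization}

Lemma~\ref{lem:oracle} is a block version of the Gaussian smoothing estimates of \citet{nesterov2017}, and we claim no novelty for that technique. \citet{lyu2019} analyzed a predecessor of CASBO with full covariance updates, assuming that the Gaussian relaxation is strongly convex.

More recent results concern other algorithms and do not contain Theorem~\ref{thm:main}. \citet{sholokhov2026} use ellipsoidal sampling with a fixed matrix on a compact domain. \citet{kimura2026} study full covariance adaptation on strongly convex quadratics. The preprint \citet{es2026} obtains convex rates for projected Euclidean gradient steps on an entropy-regularized relaxation.

\subsection{Gradient Descent with a Changing Metric}

Tracking the squared distance in a changing metric is standard for adaptive gradient methods \citep{duchi2011}. \citet{bartlett2007} pay for a growing inverse step size with an added quadratic penalty. Stabilized mirror descent \citep{fang2020} and centered mirror descent \citep{jacobsen2022} use a pull toward the starting point for the same purpose on unbounded domains. These methods are designed so that the pull matches the growth of the metric. In CASBO the metric may grow by $\gamma_{t-1}$ just before a step whose pull is only $\gamma_t$, and our estimate of the bracket in \eqref{eq:expand} handles this lag.

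\end{document}
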